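\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wn}[1]{\|#1\|_{\infty\to1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Subgradient Error Estimates and Mesh Independence for\\ Multiobjective Control of the Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An a priori finite element error estimate is proved for the generalized derivatives of the obstacle problem. At any $H^1$ control, every discrete generalized derivative lies within $O(h^{1/9})$, in operator norm, of the true Fr\'echet derivative at a control whose $L^2$ distance is $O(h^{1/9})$. The estimate holds in two and three dimensions on quasi-uniform meshes with a discrete maximum principle. It requires no strict complementarity, no nondegeneracy and no regularity of the free boundary. To prove it, we show that the discrete Dirichlet problem on an arbitrary set of nodes is close to the Dirichlet problem on an explicit open set. We deduce a mesh independence principle for nonconvex multiobjective control. A deterministic common descent method stops after $O(\varepsilon^{-1}\delta^{-4})$ state and adjoint solves on every mesh, and its output is $(\varepsilon,\delta)$-critical for the undiscretized problem up to an error of order $h^{1/9}$.
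\end{abstract}

\section{Introduction}

Steering a membrane towards a target shape, in the presence of a rigid obstacle and with little force, is a problem with conflicting objectives. It is posed in a function space, and contact makes it nonsmooth. For such \emph{multiobjective optimization problems} (MOPs), Sonntag, Gebken, M\"uller, Peitz and Volkwein \cite{SGMPV} developed a descent method in Hilbert spaces that samples the Goldstein $\varepsilon$-subdifferential. Their motivation was to avoid mesh-dependent behavior. In their experiments on the obstacle problem, the iteration numbers indeed stay bounded under mesh refinement, and the computed controls appear to converge. Their theory explains neither observation. It does not bound the effort, and it assumes exact subgradients of the undiscretized problem.

There are several existing approaches that one might use to close this gap:
\begin{enumerate}
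\item Apply the general complexity theory for Lipschitz functions.
\item Pass to the limit in an approximation scheme by compactness.
\item Derive error estimates from additional assumptions on the solution.
\end{enumerate}
Option 1 needs further structure, since deterministic methods have no dimension-free complexity on Lipschitz functions \cite{JKLSZ}. Their worst-case cost is even exponential in the dimension \cite{Kor,DY}. Kong and Lewis \cite{KL} obtain a bound in terms of a nonconvexity modulus, but this concerns only the function that is actually evaluated, here the discrete one. Option 2 shows that subsequences of discrete C-stationary points tend to almost C-stationary points \cite{GHH}, and that derivatives of penalized problems accumulate \cite{AW} in the generalized differential characterized in \cite{RW}. It gives no rates. Option 3 yields estimates for minimizers under quadratic growth \cite{MT}. It also yields the subgradient error bounds of \cite{Rauls,HRUU}, which are designed for the inexact bundle method of \cite{HU} and rely on nondegeneracy to enclose the contact set. However, the optimal compromises in \cite{SGMPV} are degenerate: the membrane touches the obstacle on a whole region without pressing on it.

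The goal of this article is an error estimate for subgradients that needs no such assumption. Let $S$ be the solution operator of the obstacle problem, and let $G_h$ be any generalized derivative of its discretization at a control $u\in H^1$. Since $S$ need not be differentiable at $u$, we prove a backward estimate. There is a point of differentiability $\hat u$ with
\[
\|\hat u-u\|_{L^2}+\|S'(\hat u)-G_h\|_{\mathcal L(L^2)}\le C h^{1/9},
\]
where $C$ depends on $u$ only through a power of $1+\|u\|_{H^1}$. To our knowledge, this is the first convergence rate for these derivatives without a hypothesis on the contact set. The Goldstein subdifferential absorbs exactly this kind of error, so discrete criticality implies approximate criticality in function space. The main difficulty is that the discrete contact set may be a scattered set of nodes. Such a set has capacity zero, yet it acts on the discrete problem like the holes of a perforated domain \cite{CM}. We replace it by holes of the right capacity, obtained from a sum of Green's functions.

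The article has the following structure. Section~\ref{sec:back} collects the background. Section~\ref{sec:dir} treats Dirichlet problems on arbitrary node sets. Section~\ref{sec:err} contains the main result, Theorem~\ref{thm:main}, and identifies the Pareto critical points as the weak limits of discrete approximately critical points. Section~\ref{sec:alg} proves mesh independence of the descent method (Theorem~\ref{thm:alg}). Section~\ref{sec:con} summarizes the results and their limits.

\section{Theoretical background}\label{sec:back}

\subsection{Notations}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded open convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, which is identified with its dual, and $a(v,w)=\int\nabla v\cdot\nabla w$. Sobolev functions are represented quasi-continuously, and ``q.e.'' means up to a set of capacity zero \cite{AH}.

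We consider shape-regular, quasi-uniform simplicial meshes of size $h\le1/3$. The set of interior nodes is $N$, the hat functions are $\varphi_x$, their span is $V_h\subset H_0^1(\Omega)$, and $I_h$ is nodal interpolation. Throughout, we assume
\begin{equation}\label{eq:sign}
a(\varphi_x,\varphi_{x'})\le0\qquad\text{for distinct }x,x'\in N.
\end{equation}
This holds for Delaunay meshes in the plane and for nonobtuse meshes in space. It implies that every principal submatrix of the stiffness matrix has a nonnegative inverse.

Constants $C$ depend only on the problem data and on the regularity constants of the mesh family. For $M\ge1$, the symbol $C_M$ denotes a quantity bounded by $CM^m$ with an absolute exponent $m$.

\subsection{Dirichlet problems}

For an open set $O\subseteq\Omega$, let $G_Og\in H_0^1(O)$ solve $-\Delta v=g$ in $O$, extended by zero. The \emph{torsion function} $z_O=G_O1$ satisfies $0\le z_O\le z_\Omega\le C$ and $-\Delta z_O\le1$ in $\R^d$. By convexity, $G_\Omega$ maps $L^2$ boundedly into $H^2$. For $D\subseteq N$, let $G_{h,D}g$ be the Galerkin solution in $V_D=\operatorname{span}\{\varphi_x:x\in D\}$. All these operators are symmetric, preserve positivity and are uniformly bounded from $H^{-1}$ to $H^1_0$. We compare them in the norm
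\[
\wn{T}=\sup\{(Tf,g):|f|\le1,\ |g|\le1\}.
\]

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[a)] If $O_1\subseteq O_2$, then $\wn{G_{O_2}-G_{O_1}}=\int(z_{O_2}-z_{O_1})$.
\item[b)] If $T$ is the difference of two of the operators above, then $\|T\|_{\mathcal L(L^2)}\le C\wn{T}^{2/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
In a), the difference preserves positivity by the maximum principle. In b), $T$ is uniformly bounded from $L^{6/5}$ to $L^6$. Now use Riesz--Thorin interpolation with the bound from $L^\infty$ to $L^1$.
\end{proof}

We also need the almost monotonicity theorem of Caffarelli, Jerison and Kenig.

\begin{theorem}[\cite{CJK}]\label{thm:cjk}
Let $v_\pm\ge0$ be continuous on $B_2(0)\subset\R^d$, with $v_+v_-=0$ and $\Delta v_\pm\ge-1$ in the sense of distributions. Then, for $0<r\le1$,
\[
\prod_\pm\frac1{r^2}\int_{B_r(0)}\frac{|\nabla v_\pm|^2}{|x|^{d-2}}\,dx\le C\big(1+\|v_+\|_{L^2(B_2)}^2+\|v_-\|_{L^2(B_2)}^2\big)^2 .
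\]
\end{theorem}

\subsection{The obstacle problem}

Fix an obstacle $\psi\in H^3(\Omega)$ with $\psi>0$ on $\partial\Omega$. For $u\in L^2$, the state $y=S(u)$ minimizes $\frac12a(y,y)-(u,y)$ over all $y\in H_0^1(\Omega)$ with $y\le\psi$. It is the unique element of $H^2\cap H_0^1$ whose gap $w=\psi-y$ and multiplier $\xi=u+\Delta y$ satisfy $w\ge0$, $\xi\ge0$ and $w\xi=0$. Moreover (cf.\ \cite{KS}),
\begin{equation}\label{eq:reg}
\Delta w=(u+\Delta\psi)\one_{\{w>0\}},\qquad \xi=(u+\Delta\psi)\one_{\{w=0\}},\qquad\|w\|_{H^2}\le C(1+\|u\|).
\end{equation}
The map $S$ is Lipschitz from $H^{-1}$ to $H_0^1$ and directionally differentiable \cite{Mig}. Its derivative in the direction $g$ minimizes $\frac12a(v,v)-(g,v)$ over the cone
\begin{equation}\label{eq:cone}
\{v\in H_0^1(\Omega):v\le0\text{ q.e.\ on }\{w=0\},\ (\xi,v)=0\}.
\end{equation}

The discrete state $y_h=S_h(u)$ minimizes the same energy over all $y_h\in V_h$ with $y_h(x)\le\psi(x)$ for $x\in N$. Its multipliers are $\lambda_x=(u,\varphi_x)-a(y_h,\varphi_x)\ge0$. The classical error estimate \cite{Falk,BHR} and the Lipschitz continuity of $S_h$ give
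\begin{equation}\label{eq:falk}
\|S(u)-S_h(u')\|_{H^1}\le C(1+\|u\|)h+C\|u-u'\|_{H^{-1}}.
\end{equation}
We call $D\subseteq N$ \emph{admissible at $u$} if
\[
\{x\in N:y_h(x)<\psi(x)\}\subseteq D\subseteq\{x\in N:\lambda_x=0\}.
\]
The map $S_h$ is a piecewise affine function of the load vector, which depends surjectively on $u$. The pieces meeting at $u$ have the linear parts $G_{h,D}$ with $D$ admissible. Each admissible $D$ occurs, as one sees by slightly lowering the state on $D$ and raising the multipliers off $D$. These operators are the \emph{discrete generalized derivatives}.

\subsection{Pareto criticality}

We consider the generally nonconvex MOP on $L^2(\Omega)$ with the objectives
\begin{equation}\tag{MOP}\label{eq:mop}
f_i(u)=j_i(S(u))+\frac{\alpha_i}2\|u-\bar u_i\|^2,\qquad i=1,\dots,k.
\end{equation}
Here $j_i:L^2\to[0,\infty)$ has a Lipschitz gradient, $\bar u_i\in L^2$, $\alpha_i\ge0$ and $\alpha:=\max_i\alpha_i>0$. This includes the tracking and cost functionals of \cite[Section 5]{SGMPV}. With the Clarke subdifferential $\partial$ \cite{Clarke}, put
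\[
\partial_\varepsilon f_i(u)=\overline{\conv}\bigcup_{\|u'-u\|\le\varepsilon}\partial f_i(u'),\qquad F_\varepsilon(u)=\overline{\conv}\bigcup_{i=1}^k\partial_\varepsilon f_i(u).
\]
Following \cite{SGMPV}, the point $u$ is \emph{$(\varepsilon,\delta)$-critical} if $F_\varepsilon(u)$ contains an element of norm at most $\delta$. It is \emph{Pareto critical} if $0\in F_0(u)$.

Replacing $S$ by $S_h$ defines the discrete objectives $f_{i,h}$, to which the same notions apply. By the description of $S_h$ above,
\begin{equation}\label{eq:dsub}
\partial f_{i,h}(u)=\conv\{G_{h,D}\nabla j_i(S_h(u)):D\text{ admissible at }u\}+\alpha_i(u-\bar u_i).
\end{equation}
Thus a discrete subgradient costs one state solve and one adjoint solve. This is the discrete analogue of the formula in \cite{RU}.

\section{The Dirichlet problem on an arbitrary set of nodes}\label{sec:dir}

In this section we fix any $D\subseteq N$ and construct an open set $O$ with $G_O\approx G_{h,D}$. Put
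\[
z_h=G_{h,D}1\ge0,\qquad\nu_x=(1,\varphi_x)-a(z_h,\varphi_x).
\]
Then $\nu_x=0$ on $D$, and $\nu_x>0$ on $N\setminus D$ by \eqref{eq:sign}. With the Green's function $\Gamma$ of $\Omega$, define
\begin{equation}\label{eq:O}
Z=z_\Omega-\sum_{x\in N\setminus D}\nu_x\Gamma(\cdot,x),\qquad O=\{Z>0\}\subseteq\Omega .
\end{equation}

\begin{lemma}\label{lem:lift}
The set $O$ is open, $z_O=Z^+$, and $\|z_O-z_h\|\le\|Z-z_h\|\le Ch$.
\end{lemma}

\begin{proof}
The function $Z$ tends to $-\infty$ at its poles. Away from them it is continuous and of class $H^1$, vanishes on $\partial\Omega$ and satisfies $-\Delta Z=1$. Hence $O$ is open and $Z^+=z_O$. For $g\in L^2$ and $\Phi=G_\Omega g$ we have
\begin{equation}\label{eq:transp}
(Z,g)=(1,\Phi)-\sum_{x\in N}\nu_x\Phi(x)=(1,\Phi-I_h\Phi)+a(z_h,I_h\Phi),
\end{equation}
whereas $(z_h,g)=a(z_h,\Phi)$. So $|(Z-z_h,g)|\le C\|\Phi-I_h\Phi\|_{H^1}\le Ch\|g\|$. Taking the positive part of $Z$ does not increase its distance to $z_h\ge0$.
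\end{proof}

To pass from the right-hand side $1$ to a general one, we use multiples of the torsion function as test functions, as Dal Maso and Garroni \cite{DG} do in their qualitative theory. We need a factor with controlled derivatives.

Extend all functions by zero to a fixed cube containing $\overline\Omega$ in its interior, and then periodically. For the rest of this section, integrals and norms are taken over the resulting torus. Let $\rho$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|x/h|^2})$, so that $|\nabla\rho|\le\rho/h$. Set
\[
t=(h/|\log h|)^{1/2}\in[h,1],\qquad Y=\rho*z_O+t .
\]
The function $Y$ is smooth and satisfies
\begin{equation}\label{eq:Y}
t\le Y\le C,\quad-\Delta Y\le1,\quad|\nabla Y|\le Y/h,\quad\|\nabla Y\|\le C,\quad\|Y-t-z_O\|\le Ch .
\end{equation}

\begin{lemma}\label{lem:q}
For every $g$ with $|g|\le1$ there is a periodic $q\in C^1\cap H^2$ with $|q|\le1$ and
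\begin{equation}\label{eq:q}
-Y\Delta q-2\nabla Y\cdot\nabla q+q=g,
\end{equation}
for which the following estimates hold:
\begin{itemize}
\item[a)] $|\nabla q|\le C/Y\le C/t$;
\item[b)] $\|Y\Delta q\|_{L^1}\le C|\log h|$, $\ \|Y\Delta q\|\le C/t$ and $\|\Delta q\|_{L^\infty}\le C/(ht)$;
\item[c)] $\|z_h\nabla^2q\|\le C/t$.
\end{itemize}
\end{lemma}

\begin{proof}
The potential $\mu=(1+\Delta Y)/Y$ is smooth and nonnegative, and $\int\mu Y>0$. So $-\Delta p+\mu p=g$ has a unique periodic solution, which lies in $W^{2,r}$ for all $r<\infty$. Since $-\Delta Y+\mu Y=1$, comparison gives $|p|\le Y$. The quotient $q=p/Y$ solves \eqref{eq:q}.

a) Fix $x_0$ and let $v=p-q(x_0)Y$. Then $|v|\le C$, $v(x_0)=0$ and $\nabla v(x_0)=Y(x_0)\nabla q(x_0)$. From $-\Delta v+\mu v=g-q(x_0)$ and Kato's inequality we get $\Delta v^\pm\ge-2$. Apply Theorem~\ref{thm:cjk} to $v^\pm/2$ around $x_0$. As $v$ is $C^1$, the left-hand side tends to a positive dimensional constant times $|\nabla v(x_0)|^4$ for $r\to0$. This proves a).

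b) Testing $-\Delta Y\le1$ with $\log(Y/t)\ge0$ gives $\int|\nabla Y|^2/Y\le C|\log h|$. Testing \eqref{eq:q} with $q$ gives
\[
\int Y|\nabla q|^2\le C+\int|\nabla Y||\nabla q|\le C+\frac12\int Y|\nabla q|^2+\frac12\int\frac{|\nabla Y|^2}Y .
\]
Hence $\int|\nabla Y||\nabla q|\le C|\log h|$. All three bounds now follow from $Y|\Delta q|\le2+2|\nabla Y||\nabla q|$, part a) and \eqref{eq:Y}.

c) The field $X=Y\nabla q$ has divergence $Y\Delta q+\nabla Y\cdot\nabla q$ and curl $\nabla Y\times\nabla q$. Both have $L^2$ norm at most $C/t$. On the torus this implies $\|\nabla X\|\le C/t$, and hence $\|Y\nabla^2q\|\le C/t$.

Let $T$ be a simplex of the mesh. The interior $H^2$ estimate on a ball of radius $2h$, together with a) and b), gives $\|\nabla^2q\|_{L^2(T)}\le Ch^{d/2}/(ht)$. Put $e=z_h-(Y-t)$, so that $\|e\|\le Ch$. On $T$, the function $z_h$ is affine and $Y$ varies by a bounded factor. Therefore
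\[
\max_Tz_h\le Ch^{-d/2}\|z_h\|_{L^2(T)}\le C\min_TY+Ch^{-d/2}\|e\|_{L^2(T)}.
\]
Summing squares over $T$ yields $\|z_h\nabla^2q\|\le C\|Y\nabla^2q\|+C\|e\|/(ht)\le C/t$.
\end{proof}

\begin{theorem}\label{thm:dir}
For every $D\subseteq N$, the open set $O$ from \eqref{eq:O} satisfies
\[
\wn{G_{h,D}-G_O}\le C(h|\log h|)^{1/2},
\]
where $C$ is independent of $h$ and $D$.
\end{theorem}

\begin{proof}
Fix $|f|,|g|\le1$ and take $q$ from Lemma~\ref{lem:q}. Let $G$ be either $G_O$ or $G_{h,D}$, and put $z=G1$, $v=Gf$ and $e=z-(Y-t)$. In both cases
\[
\|e\|\le Ch,\qquad|v|\le z\le Y+|e|,\qquad\|\nabla v\|+\|\nabla z\|\le C .
\]
We first claim that
\begin{equation}\label{eq:wr}
a(v,qz)-a(z,qv)=(f,qz)-(1,qv)+O(h/t).
\end{equation}
For $G=G_O$ this holds without error, because $qz,qv\in H_0^1(O)$. For $G=G_{h,D}$ we test with $I_h(qz),I_h(qv)\in V_D$ instead. For $b\in\{z,v\}$, elementwise interpolation and Lemma~\ref{lem:q} give
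\[
\|qb-I_h(qb)\|_{H^1}\le Ch\big(\|\nabla q\|_{L^\infty}\|\nabla b\|+\|z_h\nabla^2q\|\big)\le Ch/t,
\]
which proves \eqref{eq:wr}.

On the other hand, integration by parts, $z=Y-t+e$ and \eqref{eq:q} show that
\begin{align*}
a(v,qz)-a(z,qv)&=\int\nabla q\cdot(z\nabla v-v\nabla z)=\int z\,(2\nabla q\cdot\nabla v+v\Delta q)\\
&=(g-q,v)+2\int e\,\nabla q\cdot\nabla v+\int(e+t)\,v\,\Delta q .
\end{align*}
The middle term is $O(h/t)$. Since $(|e|+t)|v|\le tY+2|e|Y+e^2$, the three bounds of Lemma~\ref{lem:q}-b) show that the last term is $O(t|\log h|+h/t)$. Comparison with \eqref{eq:wr} gives
\[
(Gf,g)=\big(f,q\,(Y-t)\big)+O\big((h|\log h|)^{1/2}\big).
\]
The main term is the same for both choices of $G$, and the claim follows.
\end{proof}

\section{Error estimates for subgradients}\label{sec:err}

\subsection{The backward error estimate}

We want to turn a small modification of $O$ into the noncontact set of a nearby control. For this, small gaps between membrane and obstacle must be closed by a force that is small in $L^2$. The next lemma does so by combining a localized form of Maz'ya's truncation inequality (cf.\ \cite[Section 3.3]{AH}) with an energy estimate of Caffarelli \cite{Caf}.

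Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Let $\eta_0=\min\{1,\frac16\min_{\partial\Omega}\psi\}$.

\begin{lemma}\label{lem:trunc}
Let $u\in L^2$, $w=\psi-S(u)$ and $w_\eta=\chi(w/\eta)w$ for $0<\eta\le\eta_0$. Then:
\begin{itemize}
\item[a)] $\|\Delta(w-w_\eta)\|\to0$ as $\eta\to0$.
\item[b)] If $\|u\|_{H^1}\le M$, then $\|\Delta(w-w_\eta)\|\le C_M\eta^{1/6}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $H^2\subset W^{1,6}$, we have $w_\eta\in H^2$, and the chain rule gives
\begin{equation}\label{eq:chain}
|\Delta(w-w_\eta)|\le C\Big(|\Delta w|+\frac{|\nabla w|^2}{w+\eta}\Big)\one_{\{0<w\le3\eta\}}\quad\text{a.e.}
\end{equation}
Since $H^2\subset C^{0,1/2}$, the set $\{w\le3\eta_0\}$ has distance at least $\ell=C^{-1}(1+\|u\|)^{-2}$ from $\partial\Omega$. Choose a smooth cutoff $\vartheta$ with values in $[0,1]$ that equals $1$ on this set, vanishes within distance $\ell/2$ of $\partial\Omega$, and has $|\nabla\vartheta|\le C/\ell$.

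For $s\in(0,\infty]$ let $\kappa=\min\{1,(2-|\nabla w|/s)^+\}$. The compactly supported $W^{1,1}$ field $\vartheta^2\kappa^2|\nabla w|^2\nabla w/(w+\eta)$ has a divergence of integral zero. As $|\nabla\kappa||\nabla w|\le C|\nabla^2w|$, this yields
\[
\int\frac{\vartheta^2\kappa^2|\nabla w|^4}{(w+\eta)^2}\le C\int_{\{|\nabla w|\le2s\}}\frac{\vartheta\kappa|\nabla w|^2}{w+\eta}\big(\vartheta|\nabla^2w|+|\nabla\vartheta||\nabla w|\big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:maz}
\int_{\{|\nabla w|\le s\}}\frac{\vartheta^2|\nabla w|^4}{(w+\eta)^2}\le C\int_{\{|\nabla w|\le2s\}}\big(\vartheta^2|\nabla^2w|^2+|\nabla\vartheta|^2|\nabla w|^2\big).
\end{equation}

a) Taking $s=\infty$ and $\eta\to0$ shows that $\vartheta|\nabla w|^2/w\in L^2(\{w>0\})$. Now apply dominated convergence in \eqref{eq:chain}.

b) By \eqref{eq:reg}, $\|\Delta w\|_{L^6}\le C_M$. Interior $W^{2,6}$ estimates bound $w$ in $C^{1,1/2}$ by $C_M$ at distance at least $\ell/2$ from $\partial\Omega$. If $w(x)\le3\eta$, a step of length $r\le\ell/2$ against the gradient gives
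\[
0\le3\eta-r|\nabla w(x)|+C_Mr^{3/2}.
\]
With $r=\ell\eta^{2/3}/2$ we obtain $|\nabla w|\le s:=C_M\eta^{1/3}$ on $\{w\le3\eta\}$.

A partial derivative $v=\partial_lw$ is continuous in $\Omega$, vanishes on $\{w=0\}$, and solves $\Delta v=\partial_l(u+\Delta\psi)$ in $\{w>0\}$. For $\iota>0$, the function $\vartheta^2\operatorname{sign}(v)\min\{(|v|-\iota)^+,2s\}$ has compact support in $\{w>0\}$. Testing with it and letting $\iota\to0$, we get
\[
\int_{\{|v|\le2s\}}\vartheta^2|\nabla v|^2\le2s\big(2\|\nabla\vartheta\|\,\|\nabla v\|+\|\partial_l(u+\Delta\psi)\|_{L^1}\big)\le C_Ms .
\]
Summing over $l$ bounds the right-hand side of \eqref{eq:maz} by $C_Ms$. By \eqref{eq:chain}, $\|\Delta(w-w_\eta)\|^2\le C_Ms$.
\end{proof}

We can now state the main result. It allows the discrete problem to be solved at a second control $u'$.

\begin{theorem}\label{thm:main}
For each $u\in L^2$ there is a function $\omega_u$, with $\omega_u(\sigma)\to0$ as $\sigma\to0$, such that the following holds on every mesh. Let $D$ be admissible at $u'\in L^2$, and suppose that $\sigma:=h+\|u-u'\|_{H^{-1}}\le1$. Then there is a point $\hat u\in L^2$ at which $S:L^2\to H_0^1$ is Fr\'echet differentiable and
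\[
\|S'(\hat u)-G_{h,D}\|_{\mathcal L(L^2)}\le C(1+\|u\|)\,\sigma^{2/15},\qquad\|\hat u-u\|\le\omega_u(\sigma).
\]
If $\|u\|_{H^1}\le M$, one can take $\omega_u(\sigma)=C_M\sigma^{1/9}$.
\end{theorem}

\begin{proof}
Let $y,w,\xi$ belong to $u$, and put $y_h=S_h(u')$ and $R=1+\|u\|$. By \eqref{eq:falk}, both $y_h-y$ and $y_h-I_hy$ have $H^1$ norm at most $CR\sigma$. Let $z_h,\nu_x,Z,O$ be associated with $D$ as in Section~\ref{sec:dir}. The functional $\nu=1+\Delta z_O\in H^{-1}(\Omega)$ is nonnegative and vanishes on $H_0^1(O)$.

\emph{Step 1: approximate complementarity.} Let $\Phi=wz_\Omega\ge0$. This function lies in $H^2\cap H_0^1$, with $\|\Phi\|_{H^2}\le CR$. We claim that
\begin{equation}\label{eq:comp}
(\xi,z_O)\le CR\sigma,\qquad\langle\nu,\Phi\rangle\le CR\sigma .
\end{equation}
The discrete multipliers vanish on $D$, so $(u',z_h)=a(y_h,z_h)$. Hence
\[
(\xi,z_h)=(u-u',z_h)+a(y_h-y,z_h)\le CR\sigma,
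\]
and Lemma~\ref{lem:lift} gives the first bound. By \eqref{eq:transp} and $\|Z-z_O\|\le Ch$,
\[
\langle\nu,\Phi\rangle=(1,\Phi)+(z_O,\Delta\Phi)\le\sum_x\nu_x\Phi(x)+CRh\le C\sum_x\nu_xw(x)+CRh .
\]
If $\nu_x\ne0$, then $x\notin D$ and therefore $y_h(x)=\psi(x)$. Consequently,
\[
\sum_x\nu_xw(x)=(1,y_h-I_hy)-a(z_h,y_h-I_hy)\le CR\sigma,
\]
which gives the second bound.

\emph{Step 2: adjusting the open set.} Put $\eta=\eta_0\sigma^{2/3}$ and $\tau=\sigma^{1/2}$, and define
\[
O_-=\{z_O>\tau\},\qquad\tilde O=O_-\cup\{w>\eta\},\qquad O_+=O\cup\{w>\eta\}.
\]
We have $z_{O_-}=(z_O-\tau)^+$. The function $(z_{O_+}-\Phi/\eta)^+$ vanishes q.e.\ outside $O_+$. It also vanishes on $\{w>\eta\}$, where $\Phi/\eta\ge z_\Omega$. So it belongs to $H_0^1(O)$, and
\[
\int(z_{O_+}-z_O)=(1,z_{O_+})-a(z_O,z_{O_+})=\langle\nu,z_{O_+}\rangle\le\frac{\langle\nu,\Phi\rangle}{\eta}\le CR\sigma^{1/3}.
\]
Both $O$ and $\tilde O$ lie between $O_-$ and $O_+$. Thus Lemma~\ref{lem:basic}-a) yields $\wn{G_O-G_{\tilde O}}\le CR\sigma^{1/3}$.

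The set $E=\Omega\setminus\tilde O$ is compact, and $w\le\eta$ on $E$. Let $E_r$ be the union of the closed balls of radius $r$ with centers in $E$. As $r\to0$, the sets $\Omega\setminus E_r$ increase to $\tilde O$, so their torsion functions converge to $z_{\tilde O}$. Fix $r>0$ so small that $E_r\subset\Omega$, that $w\le2\eta$ on $E_r$, and that $\hat O=\Omega\setminus E_r$ satisfies $\int(z_{\tilde O}-z_{\hat O})\le\sigma$. Theorem~\ref{thm:dir} and Lemma~\ref{lem:basic} now give
\begin{equation}\label{eq:op}
\|G_{\hat O}-G_{h,D}\|_{\mathcal L(L^2)}\le C(R\sigma^{1/3})^{2/5}\le CR\sigma^{2/15}.
\end{equation}

\emph{Step 3: constructing the control.} Choose $0\le\phi\in C^\infty(\R^d)$ with $\{\phi>0\}=\hat O$. For $s>0$ set
\[
\hat w=w_\eta+s\phi,\qquad\hat\xi=\xi\one_{\{z_O\le\tau\}}+s\one_{E_r},\qquad\hat u=-\Delta(\psi-\hat w)+\hat\xi .
\]
The function $w_\eta$ vanishes on $E_r$ and equals $w$ near $\partial\Omega$, while $\xi\one_{\{z_O\le\tau\}}$ vanishes a.e.\ outside $E$. Hence $\hat w\ge0$ has the zero set $E_r$, and $\hat\xi\ge0$ is positive exactly on $E_r$ up to a null set. It follows that $S(\hat u)=\psi-\hat w$.

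An element of the cone \eqref{eq:cone} at $\hat u$ vanishes a.e.\ on $E_r$. It then vanishes q.e.\ on $E_r$, because quasi-every point is a Lebesgue point and $E_r$ has positive lower density at each of its points. So the cone equals $H_0^1(\hat O)$, and $S$ has the G\^ateaux derivative $G_{\hat O}$ at $\hat u$. Since $S$ is Lipschitz on $H^{-1}$, the difference quotients converge uniformly on sets of directions that are compact in $H^{-1}$. The closed unit ball of $L^2$ is such a set. Thus $S'(\hat u)=G_{\hat O}$ in the Fr\'echet sense, and \eqref{eq:op} is the first assertion.

\emph{Step 4: the size of the perturbation.} We have
\[
\hat u-u=-\Delta(w-w_\eta)-\xi\one_{\{z_O>\tau\}}+s(\Delta\phi+\one_{E_r}).
\]
Choose $s$ so that the last term has norm at most $\sigma$. The first term is controlled by Lemma~\ref{lem:trunc}, and $\eta^{1/6}\le\sigma^{1/9}$. For the middle term, \eqref{eq:comp} gives, with $K=\sigma^{-1/10}$,
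\[
\|\xi\one_{\{z_O>\tau\}}\|^2\le\frac K\tau(\xi,z_O)+\int_{\{\xi>K\}}\xi^2\le CR\sigma^{2/5}+\int_{\{\xi>K\}}\xi^2 .
\]
These bounds depend only on $u$ and $\sigma$, and they tend to zero with $\sigma$. If $\|u\|_{H^1}\le M$, then by \eqref{eq:reg} the last integral is at most $K^{-4}\|\xi\|_{L^6}^6\le C_M\sigma^{2/5}$.
\end{proof}

\begin{corollary}\label{cor:sub}
If $\|u\|_{H^1}\le M$, then there is an $r\le C_Mh^{1/9}$ such that
\[
\partial f_{i,h}(u)\subseteq\partial_rf_i(u)+\overline{B_r(0)}\qquad\text{for }i=1,\dots,k .
\]
\end{corollary}

\begin{proof}
For an admissible $D$, take $\hat u$ from Theorem~\ref{thm:main} with $u'=u$. The gradient
\[
\nabla f_i(\hat u)=S'(\hat u)\nabla j_i(S(\hat u))+\alpha_i(\hat u-\bar u_i)
\]
belongs to $\partial f_i(\hat u)$. By the theorem and \eqref{eq:falk}, it differs from the element of \eqref{eq:dsub} given by $D$ by at most $C_Mh^{1/9}$. Now take convex combinations.
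\end{proof}

\subsection{Limits of discrete critical points}

The convergence theorem in \cite{SGMPV} concerns strong accumulation points, which bounded sequences need not have. For \eqref{eq:mop}, weak accumulation points suffice, even if the mesh changes along the sequence.

\begin{theorem}\label{thm:limit}
Consider meshes of sizes $h_n\to0$. For $u\in L^2$ the following are equivalent:
\begin{itemize}
\item[a)] $u$ is Pareto critical for \eqref{eq:mop}.
\item[b)] There are $\varepsilon_n,\delta_n\to0$ and $u_n\rightharpoonup u$ in $L^2$ such that $u_n$ is $(\varepsilon_n,\delta_n)$-critical for the discrete problem on the $n$-th mesh.
\end{itemize}
In b), the convergence is strong unless $u$ is Pareto critical for the objectives with $\alpha_i=0$ alone.
\end{theorem}

\begin{proof}
Assume b), and write $J_i=j_i\circ S$. Some finite convex combination of subgradients \eqref{eq:dsub}, taken at points $u'$ with $\|u'-u_n\|\le\varepsilon_n$, has norm at most $\delta_n+1/n$. These points tend to $u$ in $H^{-1}$, uniformly as $n\to\infty$. By Theorem~\ref{thm:main} and \eqref{eq:falk}, each term $G_{h_n,D}\nabla j_i(S_{h_n}(u'))$ is within $r_n$ of a gradient of $J_i$ at a point within $r_n$ of $u$, where $r_n\to0$. Collecting terms, we find convex weights $\theta_{i,n}$ and elements $p_{i,n}\in\partial_{r_n}J_i(u)$, bounded in $H_0^1$, with
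\[
\sum_i\theta_{i,n}\big(p_{i,n}+\alpha_i(u_n-\bar u_i)\big)\to0\quad\text{in }L^2 .
\]
Any subsequence has a further subsequence along which $\theta_{i,n}\to\theta_i$ and $p_{i,n}\to p_i$ in $L^2$. Since $\bigcap_{r>0}\partial_rJ_i(u)=\partial J_i(u)$ by \cite[Theorem 2.15]{SGMPV}, we have $p_i\in\partial J_i(u)$. Taking the weak limit proves a). If $\sum_i\theta_i\alpha_i>0$, the display also forces $u_n\to u$ strongly along this subsequence. Otherwise only objectives with $\alpha_i=0$ carry weight. This proves the last assertion.

Assume a). It suffices to show that, for each $r>0$, the point $u$ itself is discretely $(r,r)$-critical for all large $n$. If this fails, separation gives, along a subsequence, unit vectors $e_n\rightharpoonup e$ with $(\zeta,e_n)\le-r$ for all $i$ and all $\zeta\in\partial_rf_{i,h_n}(u)$. The mean value theorem yields
\[
f_{i,h_n}(u'+se_n)\le f_{i,h_n}(u')-rs\qquad\text{for }\|u'-u\|\le r/2,\ 0\le s\le r/2 .
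\]
By \eqref{eq:falk} and weak lower semicontinuity of the norm, $f_i(u'+se)\le f_i(u')-rs$. Hence $(\zeta,e)\le-r$ for all $\zeta\in F_0(u)$, which contradicts a).
\end{proof}

Convergence of the discrete states alone does not imply this theorem. It fails for a standard discretization of a closely related variational inequality.

\begin{example}
On $\Omega=(-1,1)$, let $S(u)$ minimize the friction energy $\frac12a(y,y)+\int|y|-(u,y)$. Discretize on uniform grids containing $0$, with the trapezoidal rule for $\int|y|$. The control $u^*=\pi^2\sin\pi x+\operatorname{sign}x$ has the state $y^*=\sin\pi x$ and the discrete state $I_hy^*$. The discrete friction force at the node $0$ is zero, and thus strictly below its threshold. Hence $S_h'(u^*)=G_{h,N\setminus\{0\}}$, which converges to $G_{\Omega\setminus\{0\}}$.

In contrast, for $u$ near $u^*$ we have $S(u)=G_\Omega(u-\operatorname{sign}(\cdot-x_0))$, where $x_0$ is the interior zero of $S(u)$. By the implicit function theorem $S$ is $C^1$ there, and $v=S'(u^*)1$ solves $-v''+\frac2\pi v(0)\delta_0=1$. This gives $v(0)=\pi/(2\pi+2)\neq0$. Now take
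\[
f(u)=\tfrac12\|S(u)-y^*+1\|^2+\tfrac12\|u-u^*-z_{\Omega\setminus\{0\}}\|^2 .
\]
Then $\nabla f_h(u^*)\to0$, although $\partial f(u^*)=\{v-z_{\Omega\setminus\{0\}}\}$ does not contain $0$.
\end{example}

\section{Mesh independence of the descent method}\label{sec:alg}

In this section, the initial control $u^0$ and all $\bar u_i$ belong to $H^1(\Omega)$. We fix $c\in(0,1)$ and put $c'=(1+c)/2$. Constants may also depend on $u^0$ and $c$.

\medskip\noindent\textbf{Algorithm 1} (Common descent on a given mesh). Choose $\varepsilon,\delta>0$ and set $n=0$.
\begin{enumerate}
\item Let $\Xi$ consist of one subgradient of each $f_{i,h}$ at $u^n$.
\item Let $v$ be the shortest element of $\conv\Xi$. If $\|v\|\le\delta$, return $u^n$. Otherwise put $e=-v/\|v\|$.
\item If $f_{i,h}(u^n+\varepsilon e)\le f_{i,h}(u^n)-c\varepsilon\|v\|$ for all $i$, set $u^{n+1}=u^n+\varepsilon e$, increase $n$ and go to Step 1.
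\item For each $i$ that fails this test, bisect $[0,\varepsilon]$ as follows. At the midpoint $s$, compute any $\zeta\in\partial f_{i,h}(u^n+se)$. If $(\zeta,e)>-c'\|v\|$, add $\zeta$ to $\Xi$ and end the bisection. Otherwise continue with a half on which $s\mapsto f_{i,h}(u^n+se)$ has the larger mean slope. When all bisections have ended, go to Step 2.
\end{enumerate}

\begin{remark}
This is the method of \cite{SGMPV} with constant tolerances and two changes. The step length is fixed at $\varepsilon$, and the bisection is that of \cite{KL}, with two different descent constants (see also \cite{Geb}). If $u^0$ and the $\bar u_i$ are piecewise affine on the mesh, so are all computed controls.\hfill$\Diamond$
\end{remark}

Kong and Lewis \cite{KL} bound the length of such a bisection by the nonconvexity of the function along the line. We control this quantity uniformly in $h$ through the pointwise concavity of the solution operator, which is also the basis of the semismoothness results in \cite{CW}.

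\begin{lemma}\label{lem:bv}
Let $\|e\|=1$, and choose any $\zeta(s)\in\partial f_{i,h}(u+se)$ for $s\in[0,1]$. Then $s\mapsto(\zeta(s),e)$ is a.e.\ the derivative of $f_{i,h}(u+se)$, and its total variation is at most $C(1+\|u\|)$.
\end{lemma}

\begin{proof}
Let $D$ be admissible at a control $u'$, and put $b=S_h(u'+g)-S_h(u')-G_{h,D}g$ for $g\in L^2$. Then $b(x)\le0$ for $x\notin D$, and $a(b,\varphi_x)\le0$ for $x\in D$. By \eqref{eq:sign}, $b\le0$.

Write $y(s)=S_h(u+se)$ and $g(s)=\nabla j_i(y(s))$. By \eqref{eq:dsub},
\[
(\zeta(s),e)=(g(s),q(s))+\alpha_i(u+se-\bar u_i,e),
\]
where $q(s)$ is a convex combination of functions $G_{h,D}e$ with $D$ admissible at $u+se$. The first paragraph gives $y(s')\le y(s)+(s'-s)q(s)$ pointwise for all $s,s'$. So $q$ is pointwise nonincreasing in $s$, and $q(s)=y'(s)$ wherever the piecewise affine curve $y$ is differentiable. This proves the first claim.

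For a partition $0=s_0<\dots<s_m=1$, write $g_l=g(s_l)$ and $q_l=q(s_l)$. The function $\bar g=|g_0|+\sum_l|g_{l+1}-g_l|$ dominates every $|g_l|$. Since $g$ is Lipschitz, $\|\bar g\|\le C(1+\|u\|)$. Therefore
\[
\sum_l|(g_{l+1},q_{l+1})-(g_l,q_l)|\le(\bar g,q_0-q_m)+\sum_l\|g_{l+1}-g_l\|\,\|q_l\|\le C(1+\|u\|).
\]
The control term adds variation $\alpha_i$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $\varepsilon,\delta\in(0,1]$ with $2\alpha\varepsilon\le\delta$. There are a constant $C$, independent of $h,\varepsilon,\delta$ and of the subgradients chosen, and an absolute exponent $m$ such that:
\begin{itemize}
\item[a)] Algorithm 1 terminates after at most $C\varepsilon^{-1}\delta^{-4}$ discrete state and adjoint solves.
\item[b)] Its output $u$ is $(\varepsilon+r,\delta+r)$-critical for the undiscretized problem \eqref{eq:mop}, where $r=C\delta^{-m}h^{1/9}$. Moreover, $f_i(u)\le f_i(u^0)+Ch$ for all $i$.
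\end{itemize}
\end{theorem}

\begin{proof}
a) The counting follows the scheme of \cite{KL}. Each accepted step lowers every $f_{i,h}$ by at least $c\varepsilon\delta$, so there are at most $C/(\varepsilon\delta)$ such steps. Since $\alpha>0$, all points of evaluation stay in a fixed ball of $L^2$. On that ball, subgradients are bounded by a constant $L$ independent of $h$.

Consider one bisection. The mean slope $\beta$ on the current interval never decreases, so $\beta>-c\|v\|$. Suppose the test fails at the midpoint. Then $(\zeta,e)\le\beta-\kappa$ there, with $\kappa=(c'-c)\delta$. Let the retained and the discarded half have mean slopes $\beta+\theta$ and $\beta-\theta$. Extend the computed subgradients to a selection on the whole segment. The variation of $(\zeta(s),e)$ on the closed discarded half is then at least $\kappa-\theta$. The discarded halves have disjoint interiors, and the increments $\theta$ sum to at most $2L$. By Lemma~\ref{lem:bv}, there are at most $(C+2L)/\kappa\le C/\delta$ failures.

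The subgradient found satisfies $(\zeta,v)<c'\|v\|^2$. So the next shortest element $v_+$ obeys
\[
\|v_+\|^2\le\|v+s(\zeta-v)\|^2\le\|v\|^2-2s(1-c')\|v\|^2+4L^2s^2\qquad\text{for }s\in[0,1].
\]
The choice $s=(1-c')\|v\|^2/(4L^2)$ gives $\|v_+\|^{-2}\ge\|v\|^{-2}+(1-c')^2/(4L^2)$. Hence Step 2 is executed at most $C/\delta^2$ times for each $n$. Multiplying the three bounds proves a).

b) We first bound the points of evaluation in $H^1$. Fix $n$, and let $X$ be the maximum of $\varepsilon\|e\|_{H^1}$ over the directions tried at $u^n$, or zero if there are none. By \eqref{eq:dsub}, each element of $\Xi$ has the form $\alpha_i(u^n+se)+b$ with $0\le s\le\varepsilon$ and $\|b\|_{H^1}\le C_0$, where $C_0$ is a fixed constant. Thus, for each $v$, there is an $\bar\alpha\in[0,\alpha]$ with
\[
\|v-\bar\alpha u^n\|_{H^1}\le C_0+\bar\alpha X .
\]
The corresponding direction satisfies $\varepsilon e=-\gamma v$, with $\gamma\le\varepsilon/\delta$ and $\gamma\bar\alpha\le1/2$. This gives $X\le C_0\varepsilon/\delta+\frac12\|u^n\|_{H^1}+\frac12X$, that is, $X\le\|u^n\|_{H^1}+2C_0\varepsilon/\delta$. For an accepted step we obtain
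\[
\|u^{n+1}\|_{H^1}\le(1-\gamma\bar\alpha)\|u^n\|_{H^1}+\gamma C_0+\gamma\bar\alpha X\le\|u^n\|_{H^1}+2C_0\varepsilon/\delta .
\]
As there are at most $C/(\varepsilon\delta)$ steps, all points of evaluation have $H^1$ norm at most $M=C\delta^{-2}$.

At termination, $\|v\|\le\delta$, and $v$ is a convex combination of discrete subgradients at such points within distance $\varepsilon$ of $u$. By Corollary~\ref{cor:sub}, $v$ lies within $r$ of $F_{\varepsilon+r}(u)$, where $r=C_Mh^{1/9}$. The last claim follows from $f_{i,h}(u)\le f_{i,h}(u^0)$ and \eqref{eq:falk}.
\end{proof}

\begin{remark}
A mesh size polynomial in $\varepsilon$ and $\delta$ therefore suffices to compute a $(2\varepsilon,2\delta)$-critical point of \eqref{eq:mop}. If $h,\varepsilon,\delta\to0$ without any coupling, the outputs remain bounded in $L^2$. They then have weak accumulation points, all of which are Pareto critical by Theorem~\ref{thm:limit}.\hfill$\Diamond$
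\end{remark}

\section{Conclusion}\label{sec:con}

Every finite element generalized derivative of the obstacle problem is close to a true derivative at a nearby control, however degenerate the contact set is. For $H^1$ controls this holds with an algebraic rate (Theorem~\ref{thm:main}). As a result, a deterministic common descent method that uses only discrete states and adjoints finds approximately critical points of the problem in function space, with a number of solves bounded independently of the mesh (Theorem~\ref{thm:alg}).

The assumptions cover the data and tolerances of the first experiment in \cite{SGMPV} on quasi-uniform Delaunay meshes. They do not cover the discontinuous obstacle of the second experiment. We do not claim that the exponent $1/9$ is optimal, and we leave open whether the mesh condition \eqref{eq:sign} can be removed.

\end{document}
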